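\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\wt}{\tilde{\boldsymbol{w}}}
\newcommand{\rB}{\boldsymbol{\mathcal{B}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{A Short Proof of a Corrected Mean-Square Theorem for Diffusion LMS with Noisy Input Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Abdolee and Champagne on the learning curves, stability and steady-state error of bias-compensated diffusion least-mean square (LMS) algorithms. The theorem is false as printed: its step-size range does not ensure mean-square stability, and its learning curves omit a term. We correct both points and prove the resulting statement by a convexity argument and the expansion of one square, with no block Kronecker products and no small step-size approximation. The setting is the original one: independent data, white Gaussian input noise of known variance, and regressors with finite fourth moments. On the corrected step-size range, the original steady-state formulas hold exactly. If every node has output noise, no larger range is valid for all combination matrices.
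\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} the nodes of a sensor network observe their regressors through noise, the diffusion LMS algorithms of \cite{lopes,cattivelli} settle around a biased estimate. Abdolee and Champagne \cite{source} remove the bias by adding to each update a term proportional to the input noise variance. Their Theorem~1 gives a range of step-sizes for convergence in the mean. Their main result, Theorem~2, gives recursions for the mean-square deviation (MSD) and the excess mean-square error (EMSE), and asserts that both converge to explicit limits on the same range.

That result cannot be proved in its printed form, since a scalar Gaussian example contradicts it (Section~\ref{sec:examples}). Its derivation contains two approximations that do not appear in its statement. First, a fourth moment is replaced by a product of second moments, which hides the classical gap between mean and mean-square stability \cite{feuer}. Second, a cross term that vanishes in the limit is also dropped at finite times. Our aim is a short proof of the theorem with these two defects repaired and with no loss of generality in the data or the network.

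Earlier work treats the mean-square stability of diffusion in two ways. One vectorizes the variance relation and studies a matrix with a block for every pair of nodes \cite{lopes,cattivelli,sayed,arablouei}. An explicit condition is then usually obtained through a small step-size approximation. Under that approximation, Tu and Sayed \cite{tu} showed that stable nodes make a stable network for any combination weights. Ghazanfari-Rad and Labeau \cite{rad} gave an exact analysis over pairs of nodes for white Gaussian regressors without input noise.

The other way, due to Chen and Sayed \cite{chen1,chen2}, is the simplest rigorous one that we know and the closest to ours. They observe that, by convexity, a combination step cannot increase the largest MSD in the network. Together with bounds on the Hessians and on the gradient noise, this gives a sufficient condition for the MSD to stay bounded. The steady-state value is obtained in a separate analysis for small step-sizes.

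We keep their convexity idea, but apply it to the Frobenius norm of each node's second-moment matrix, and only in the undriven recursion. The adaptation step is self-adjoint for this norm, so nothing is lost in bounding it. Pairs of nodes and gradient-noise bounds never enter, and stability reduces to a question about one filter. The answer to that question is known. The threshold we use is that of D\'efossez and Bach \cite{defossez}, with the compensated sample covariance in place of the usual one, and the positivity property behind it appears in Mulayoff and Michaeli \cite{mulayoff}. We reprove what we need, so that no cited result is used in the proofs.

Under Assumption~\ref{as:data} below, this article provides:
a) a short proof of mean-square stability on a corrected step-size range, for all combination matrices;
b) exact learning curves, and a proof that the steady-state formulas of \cite{source} are exact on that range; and
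c) a counterexample to the printed theorem, and a proof that the range cannot be enlarged uniformly in the combination matrices when every node has output noise.

Sections~\ref{sec:problem} and~\ref{sec:alg} recall the model and the algorithms. Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:examples} shows that the corrections are needed, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} Random quantities are in boldface, $(\cdot)^*$ is the conjugate transpose, and $\rho(\cdot)$ is the spectral radius. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_\Sigma^2=x^*\Sigma x$ for any Hermitian $\Sigma$. The relation $X\ge0$ means that $X$ is positive semidefinite, and $e_k$ is the $k$-th coordinate vector.

\section{Problem Statement}
\label{sec:problem}
A network of $N$ nodes seeks a vector $w^o\in\mathbb{C}^{M}$. At time $i\ge0$, node $k$ observes a row vector and a scalar,
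\begin{equation}
\rv z_{k,i}=\rv u_{k,i}+\rv n_{k,i},\qquad
\rv d_k(i)=\rv u_{k,i}w^o+\rv v_k(i).
\label{eq:model}
\end{equation}

\begin{assump}
\label{as:data}
The variables $\rv u_{k,i}$, $\rv n_{k,i}$, $\rv v_k(i)$, over all $k$ and $i$, are mutually independent and have zero mean, and their laws do not depend on $i$. Moreover:
\begin{itemize}
\item[a)] $\rv u_{k,i}$ has covariance $R_{u,k}=\E[\rv u_{k,i}^*\rv u_{k,i}]>0$;
\item[b)] $\rv n_{k,i}$ is Gaussian with known covariance $\sigma_{n,k}^2I$;
\item[c)] $\rv v_k(i)$ has finite variance $\sigma_{v,k}^2$;
\item[d)] $\E\|\rv u_{k,i}\|^4<\infty$.
\end{itemize}
\end{assump}
Condition d) is implicit in \cite{source}, where it is needed to define the matrix $\cF$ in the main theorem.

\section{Bias-Compensated LMS Algorithms}
\label{sec:alg}
Let $A_1=[a^{(1)}_{\ell,k}]$, $A_2=[a^{(2)}_{\ell,k}]$ and $C=[c_{\ell,k}]$ be $N\times N$ matrices with nonnegative entries. The columns of the combination matrices $A_1,A_2$ sum to one, as do the rows of $C$. No column of $C$ is zero; this is the condition $\mathcal R>0$ used in \cite{source}. Given step-sizes $\mu_k>0$, the nodes start from $\rv w_{k,-1}=0$ and compute
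\begin{align}
\rv\phi_{k,i-1}&=\sum_\ell a^{(1)}_{\ell,k}\rv w_{\ell,i-1},\label{eq:alg1}\\
\rv\psi_{k,i}&=\rv\phi_{k,i-1}+\mu_k\sum_\ell c_{\ell,k}
\Big[\rv z_{\ell,i}^*\big(\rv d_\ell(i)-\rv z_{\ell,i}\rv\phi_{k,i-1}\big)+\sigma_{n,\ell}^2\rv\phi_{k,i-1}\Big],\label{eq:alg2}\\
\rv w_{k,i}&=\sum_\ell a^{(2)}_{\ell,k}\rv\psi_{\ell,i}.\label{eq:alg3}
\end{align}
The adapt-then-combine and combine-then-adapt algorithms of \cite{source} are the cases $A_1=I$ and $A_2=I$, respectively.

\section{Performance Analysis}
\label{sec:analysis}
We begin with the error recursion of \cite{source}. Put
\begin{align*}
\rv R_{k,i}&=\sum_\ell c_{\ell,k}(\rv z_{\ell,i}^*\rv z_{\ell,i}-\sigma_{n,\ell}^2I),\qquad
\rv D_{k,i}=I-\mu_k\rv R_{k,i},\\
\rv s_{\ell,i}&=\rv z_{\ell,i}^*\big(\rv n_{\ell,i}w^o-\rv v_\ell(i)\big)-\sigma_{n,\ell}^2w^o .
\end{align*}
The matrices $\rv D_{k,i}$ are Hermitian, $\E\rv s_{\ell,i}=0$, and
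$R_k\triangleq\E\rv R_{k,i}=\sum_\ell c_{\ell,k}R_{u,\ell}>0$.
By (\ref{eq:model}), the bracket in (\ref{eq:alg2}) equals
$(\rv z_{\ell,i}^*\rv z_{\ell,i}-\sigma_{n,\ell}^2I)(w^o-\rv\phi_{k,i-1})-\rv s_{\ell,i}$.
Hence the stacked error $\wt_i=\col\{w^o-\rv w_{k,i}\}$ satisfies
\begin{equation}
\wt_i=\rB_i\wt_{i-1}+\rv y_i,\qquad \wt_{-1}=\omega^o\triangleq\col\{w^o,\dots,w^o\},
\label{eq:error}
\end{equation}
where
\begin{equation}
\rB_i=\cA_2^T\diag\{\rv D_{k,i}\}\cA_1^T,\qquad
\rv y_i=\cA_2^T\cM\cC^T\col\{\rv s_{\ell,i}\},
\label{eq:By}
\end{equation}
with $\cA_m=A_m\otimes I_M$, $\cC=C\otimes I_M$ and $\cM=\diag\{\mu_kI_M\}$. The pairs $(\rB_i,\rv y_i)$ are independent, identically distributed and square integrable, and $\E\rv y_i=0$. Each pair is independent of $\wt_{i-1}$, so $\wt_i$ is square integrable by induction.

Let $\cB=\E\rB_i$ and $\cY=\E[\rv y_i\rv y_i^*]$. On Hermitian matrices, define a linear map for the network and one for each node:
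\begin{equation}
\cF(\Sigma)=\E[\rB_i^*\Sigma\rB_i],\qquad F_k(X)=\E[\rv D_{k,i}X\rv D_{k,i}].
\end{equation}
By independence, every deterministic $x$ satisfies
\begin{equation}
\|x\|^2_{\cF^j(\Sigma)}=\E\|\rB_{j-1}\cdots\rB_0\,x\|_\Sigma^2 .
\label{eq:product}
\end{equation}
The exact matrix $\cF$ of \cite{source} represents our map $\cF$ in vectorized coordinates, and the scalar $\gamma^T\sigma$ there is our $\Tr(\cY\Sigma)$; see the Appendix.

We study $h_i(\Sigma)=\E\|\wt_i\|_\Sigma^2$. The MSD and EMSE of node $k$ correspond, respectively, to
\begin{equation}
\Sigma=\diag(e_k)\otimes I_M\qquad\text{and}\qquad\Sigma=\diag(e_k)\otimes R_{u,k}.
\label{eq:weights}
\end{equation}
Averaging these weights over $k$ gives the network MSD and EMSE.

\subsection{Mean Convergence and Stability}
The argument for the mean is standard \cite{takahashi,sayed}, and we recall it because the mean-square argument has the same shape. From (\ref{eq:error}), $\E\wt_i=\cB\,\E\wt_{i-1}$, where $\cB=\cA_2^T\diag\{I-\mu_kR_k\}\cA_1^T$. The outer factors replace the blocks $x_k$ of a vector by convex combinations of them, and so do not increase $\max_k\|x_k\|$. The middle factor multiplies this maximum by at most $\max_k\|I-\mu_kR_k\|$, which is less than one when
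\begin{equation}
0<\mu_k<2/\rho(R_k),\qquad k=1,\dots,N.
\label{eq:meanrange}
\end{equation}
This is Theorem~1 of \cite{source}.

\begin{thm}
\label{thm:mean}
Under Assumption~\ref{as:data}, even without d), algorithm (\ref{eq:alg1})--(\ref{eq:alg3}) satisfies $\E\wt_i=\cB^{i+1}\omega^o$. If (\ref{eq:meanrange}) holds, then $\rho(\cB)<1$ and $\E\wt_i\to0$.
\end{thm}

\subsection{Mean-Square Convergence and Stability}
\label{sec:stability}
The map $F_k$ is self-adjoint for the inner product $\Tr(XY)$, because the trace is cyclic. Its norm for $\|\cdot\|_F$ is therefore $r_k\triangleq\rho(F_k)$. Let $r=\max_kr_k$.

\paragraph{From the network to one node}
Measure a square-integrable random vector $\rv x\in\mathbb{C}^M$ by
\begin{equation}
\nu(\rv x)=\big\|\E[\rv x\rv x^*]\big\|_F=\max_{X\ge0,\ \|X\|_F=1}\E\|\rv x\|_X^2 .
\label{eq:nu}
\end{equation}
The two expressions agree by Cauchy--Schwarz, with equality for $X$ proportional to $\E[\rv x\rv x^*]$. The second shows that $\nu$ is convex. Thus $\cA_1^T$ and $\cA_2^T$ do not increase the largest value of $\nu$ over the blocks of a vector, however these blocks are correlated. The first shows that, for $\rv x$ independent of $\rv D_{k,i}$,
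\[
\nu(\rv D_{k,i}\rv x)=\big\|F_k(\E[\rv x\rv x^*])\big\|_F\le r\,\nu(\rv x).
\]
The blocks of a deterministic unit vector $x$ have $\nu\le1$, so the $N$ blocks of $\rB_{j-1}\cdots\rB_0x$ have $\nu\le r^j$. Taking $X=I/\sqrt M$ in (\ref{eq:nu}), each has mean squared norm at most $\sqrt M\,r^j$. By (\ref{eq:product}),
\begin{equation}
\|\cF^j(\Sigma)\|\le N\sqrt M\,r^j\|\Sigma\|,\qquad\text{and hence}\qquad\rho(\cF)\le r.
\label{eq:key}
\end{equation}

\paragraph{One node}
By self-adjointness, $r_k$ is the maximum of $|\Tr[XF_k(X)]|$ over Hermitian $X$ with $\|X\|_F=1$. In an orthonormal basis in which $X=\diag\{\lambda_p\}$,
\[
\Tr[XF_k(X)]=\sum_{p,q}\lambda_p\lambda_q\,\E\big|[\rv D_{k,i}]_{p,q}\big|^2 .
\]
Replacing each $\lambda_p$ by $|\lambda_p|$ makes this sum nonnegative without lowering its modulus. We may therefore take $X\ge0$ and drop the modulus. Substituting $\rv D_{k,i}=I-\mu_k\rv R_{k,i}$ gives
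\begin{equation}
r_k=\max_{X\ge0,\ \|X\|_F=1}\Big\{1-2\mu_k\Tr(R_kX^2)+\mu_k^2\,\E\Tr\big[(\rv R_{k,i}X)^2\big]\Big\}.
\label{eq:rk}
\end{equation}
Consequently, $r<1$ if and only if
\begin{equation}
0<\mu_k<\bar\mu_k\triangleq\min_{X\ge0,\ \|X\|_F=1}
\frac{2\Tr(R_kX^2)}{\E\Tr[(\rv R_{k,i}X)^2]},\qquad k=1,\dots,N.
\label{eq:range}
\end{equation}
The denominator equals $\E\|X^{1/2}\rv R_{k,i}X^{1/2}\|_F^2$. Since $R_k>0$, both it and the numerator are positive, and $\bar\mu_k>0$ by compactness.

\subsection{Mean-Square Steady-State Performance}
Expand the square in (\ref{eq:error}). Since $\wt_{i-1}$ is independent of $(\rB_i,\rv y_i)$ and has mean $\cB^i\omega^o$,
\begin{equation}
h_i(\Sigma)=h_{i-1}(\cF(\Sigma))+\Tr(\cY\Sigma)+2\re\big(\E[\rv y_0^*\Sigma\rB_0]\,\cB^i\omega^o\big).
\label{eq:variance}
\end{equation}
Iterating down to time $-1$ yields
\begin{align}
h_i(\Sigma)&=\|\omega^o\|^2_{\cF^{i+1}(\Sigma)}+\sum_{j=0}^i\Tr[\cY\cF^j(\Sigma)]+\delta_i(\Sigma),\label{eq:curve}\\
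\delta_i(\Sigma)&\triangleq2\re\sum_{j=0}^i\E[\rv y_0^*\cF^j(\Sigma)\rB_0]\,\cB^{i-j}\omega^o .\label{eq:delta}
\end{align}
Suppose that $\rho(\cF)<1$, and choose $\theta\in(0,1)$ with $\theta^2>\rho(\cF)$. Then $\cF^j=O(\theta^{2j})$. By Jensen's inequality and (\ref{eq:product}),
\begin{equation}
\|\cB^j\omega^o\|^2\le\|\omega^o\|^2_{\cF^j(I)},
\label{eq:jensen}
\end{equation}
so $\cB^j\omega^o=O(\theta^j)$ and $\delta_i(\Sigma)=O(\sum_{j=0}^i\theta^{2j}\theta^{i-j})=O(\theta^i)$. Only the geometric series in (\ref{eq:curve}) survives in the limit:
\begin{equation}
\lim_{i\to\infty}h_i(\Sigma)=\Tr\big[\cY\,(I-\cF)^{-1}(\Sigma)\big].
\label{eq:steady}
\end{equation}
With the weights (\ref{eq:weights}), these are the expressions $\gamma^T(I-\cF)^{-1}\sigma$ of \cite{source}.

\subsection{Mean-Square Transient Behavior}
Formula (\ref{eq:curve}) holds for all step-sizes. With $\delta_{-1}=0$, its first difference is
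\begin{equation}
h_i(\Sigma)=h_{i-1}(\Sigma)-\|\omega^o\|^2_{\cF^i(I-\cF)(\Sigma)}+\Tr[\cY\cF^i(\Sigma)]
+\delta_i(\Sigma)-\delta_{i-1}(\Sigma).
\label{eq:transient}
\end{equation}
This completes the proof of the main result.

\begin{thm}
\label{thm:main}
Let the algorithm of Section~\ref{sec:alg} run from zero on data (\ref{eq:model}) that satisfy Assumption~\ref{as:data}. For every Hermitian $\Sigma$, and in particular for the MSD and EMSE of each node and of the network, the following hold.
\begin{itemize}
\item[a)] For all step-sizes, $h_i(\Sigma)$ is given by (\ref{eq:curve}) and obeys (\ref{eq:transient}).
\item[b)] If $\rho(\cF)<1$, then $\E\wt_i$ and $\delta_i(\Sigma)$ tend to zero and $h_i(\Sigma)$ tends to (\ref{eq:steady}), all geometrically fast.
\item[c)] If the step-sizes satisfy (\ref{eq:range}), then $\rho(\cF)\le r<1$ for all combination matrices $A_1$ and $A_2$.
\end{itemize}
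\end{thm}

Theorem~2 of \cite{source} asserts (\ref{eq:transient}) without the terms in $\delta$, and asserts convergence to (\ref{eq:steady}) under (\ref{eq:meanrange}) in place of (\ref{eq:range}). Its EMSE recursion is also shifted by one time index, which amounts to evaluating the EMSE at $\wt_{i-1}$.

\begin{Remark}
The printed theorem can be read as an approximation for small step-sizes, and that reading follows from Theorem~\ref{thm:main}. Let $\mu_k=\mu\tau_k$ with fixed $\tau_k>0$. For small $\mu$, (\ref{eq:range}) holds, and (\ref{eq:rk}) gives $r\le1-c\mu$ for some constant $c>0$. Both $\rv y_0$ and $\rB_0-\cB$ are proportional to $\mu$, so
$\E[\rv y_0^*\Sigma\rB_0]=\E[\rv y_0^*\Sigma(\rB_0-\cB)]=O(\mu^2\|\Sigma\|)$.
By (\ref{eq:key}) and (\ref{eq:jensen}), the error of the printed learning curve is
\[
\delta_i(\Sigma)=O\Big(\mu^2\sum_{j=0}^ir^jr^{(i-j)/2}\Big)=O(\mu\,r^{i/2}),
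\]
with a constant independent of $i$ and $\mu$. Without input noise, $\rv y_0$ has zero mean given $\rB_0$, and $\delta_i$ vanishes identically.
\end{Remark}

\section{Sharpness and Examples}
\label{sec:examples}
Nothing in this section is needed for Theorem~\ref{thm:main}.

\paragraph{A Counterexample to the Printed Theorem}
Take $N=M=1$ and $w^o=1$, and let $\rv u,\rv n,\rv v$ be real standard Gaussian variables. Then (\ref{eq:meanrange}) reads $0<\mu<2$. We have $\rB=1-\mu(\rv z^2-1)$ and $\rv y=\mu[\rv z(\rv n-\rv v)-1]$, where $\rv z$ and $\rv n-\rv v$ are jointly Gaussian with variances $2$ and covariance $1$. Thus $\E\rv z^4=12$ and $\E[\rv z^2(\rv n-\rv v)^2]=\E[\rv z^3(\rv n-\rv v)]=6$, which give
\[
\cB=1-\mu,\qquad \cF=1-2\mu+9\mu^2,\qquad \cY=5\mu^2,\qquad \E[\rv y\rB]=-4\mu^2 .
\]
The printed recursion predicts the MSD $\cF+\cY=1-2\mu+14\mu^2$ at time $0$. The true value is $\E(1-\mu\rv z\rv d)^2=1-2\mu+6\mu^2$, in agreement with $\delta_0=-8\mu^2$. The printed recursion therefore fails for every $\mu>0$.

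Now take $\mu=1$, which satisfies (\ref{eq:meanrange}). By (\ref{eq:variance}), the MSD obeys $h_0=5$ and $h_i=8h_{i-1}+5$ for $i\ge1$, so it diverges. The threshold in this example is $\bar\mu=2/9$.

\paragraph{Sharpness of the Corrected Range}
Let $A_1=A_2=I$ and $\mu_k\ge\bar\mu_k$, so that $r_k\ge1$. A maximizer $X\ge0$ in (\ref{eq:rk}) maximizes the Rayleigh quotient of $F_k$, and so $F_k(X)=r_kX$. The part of the error at node $k$ that is driven by the output noise is
\[
\rv q_i=\rv D_{k,i}\rv q_{i-1}-\rv g_i,\qquad \rv q_{-1}=0,\qquad
\rv g_i=\mu_k\sum_\ell c_{\ell,k}\rv z_{\ell,i}^*\rv v_\ell(i).
\]
Given all regressors and input noises, $\rv q_i$ has zero mean and the rest of the error is fixed. The MSD of node $k$ is therefore at least $\E\|\rv q_i\|^2\ge\E\|\rv q_i\|_X^2$. The new output noise has zero mean and is independent of everything else, so
\[
\E\|\rv q_i\|_X^2=r_k\,\E\|\rv q_{i-1}\|_X^2+\E\|\rv g_0\|_X^2 .
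\]
If all $\sigma_{v,\ell}^2$ are positive, then $\rv g_0$ has a positive definite covariance and the last term is positive. This proves the following.

\begin{thm}
Let Assumption~\ref{as:data} hold with $\sigma_{v,\ell}^2>0$ for all $\ell$. If $\mu_k\ge\bar\mu_k$ and $A_1=A_2=I$, then the MSD of node $k$ tends to infinity. Hence, for fixed $C$, the network MSD stays bounded for every choice of $A_1$ and $A_2$ if and only if (\ref{eq:range}) holds.
\end{thm}

A particular choice of $A_1,A_2$ may have $\rho(\cF)<1$ outside (\ref{eq:range}). Part b) of Theorem~\ref{thm:main} covers that case.

\paragraph{An Explicit Form of the Range}
By Cauchy--Schwarz, $\Tr[(\rv R_{k,i}X)^2]\le\Tr(\rv R_{k,i}^2X^2)$. Hence
\[
\bar\mu_k\ge2/\rho\big(R_k^{-1}\E[\rv R_{k,i}^2]\big),
\]
and $X=I/\sqrt M$ gives equality when $R_k$ and $\E[\rv R_{k,i}^2]$ are multiples of $I$. This applies to Gaussian regressors with $R_{u,\ell}=\sigma_{u,\ell}^2I$, as used in the simulations of \cite{source}. Let $\beta=2$ for real data and $\beta=1$ for circular complex data. Then $\E(\rv z_{\ell,i}^*\rv z_{\ell,i})^2=(M+\beta)(\sigma_{u,\ell}^2+\sigma_{n,\ell}^2)^2I$, and independence across nodes gives
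\[
\bar\mu_k=\frac{2p_k}{p_k^2+(M+\beta-1)\sum_\ell c_{\ell,k}^2(\sigma_{u,\ell}^2+\sigma_{n,\ell}^2)^2},
\qquad p_k=\sum_\ell c_{\ell,k}\sigma_{u,\ell}^2 .
\]
Unlike (\ref{eq:meanrange}), this range shrinks as the input noise grows. For real data with $C=I$ and no input noise, it reduces to the bound $2/((M+2)\sigma_{u,k}^2)$ of \cite{rad}.

\section{Conclusion}
\label{sec:conclusion}
For independent data with finite fourth moments and known input noise variances, the mean-square analysis of bias-compensated diffusion LMS rests on three facts: combination is a convex operation, adaptation is self-adjoint on second moments, and the error recursion is affine. They show that the steady-state formulas of \cite{source} are exact whenever $\rho(\cF)<1$. The learning curves given there need the term (\ref{eq:delta}), and the step-size range for mean-square stability must be replaced by (\ref{eq:range}).

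\appendix[Computation of $\cY$]
The proof above does not use the value of $\cY$. We compute it to identify (\ref{eq:steady}) with the formulas of \cite{source}, in the two cases treated there: real data and real $w^o$ ($\beta=2$), and circular complex input noise ($\beta=1$). Dropping indices, write
\[
\rv s=-\rv z^*\rv v+\rv u^*\rv nw^o+(\rv n^*\rv n-\sigma_n^2I)w^o .
\]
The three terms are uncorrelated, since each cross product is linear in $\rv v$ or in $\rv u$, up to conjugation. The first two have covariances $\sigma_v^2(R_u+\sigma_n^2I)$ and $\sigma_n^2\|w^o\|^2R_u$.

For the third, the law of $\rv n$ is rotation invariant, so we may use coordinates in which $w^o=\|w^o\|e_1$. The entries of $(\rv n^*\rv n-\sigma_n^2I)e_1$ are $|\rv n_1|^2-\sigma_n^2$ and $\rv n_m^*\rv n_1$ for $m>1$. They are uncorrelated, with variances $\beta\sigma_n^4$ and $\sigma_n^4$, respectively. The third term thus has covariance $\sigma_n^4[\|w^o\|^2I+(\beta-1)w^ow^{o*}]$. Adding the three,
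\[
S_\ell\triangleq\E[\rv s_{\ell,i}\rv s_{\ell,i}^*]
=(\sigma_{v,\ell}^2+\sigma_{n,\ell}^2\|w^o\|^2)(R_{u,\ell}+\sigma_{n,\ell}^2I)+(\beta-1)\sigma_{n,\ell}^4w^ow^{o*}.
\]
By (\ref{eq:By}) and independence across nodes, $\cY=\cA_2^T\cM\,\cC^T\diag\{S_\ell\}\,\cC\,\cM\cA_2$. The factor $\cC^T\diag\{S_\ell\}\,\cC$ is the matrix $\mathcal G+\Pi$ of \cite{source}.

\end{document}
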